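# Maximum Volume Clustering with a Gaussian Kernel Converges to a Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum volume clustering* (MVC) prefers the partition whose equivalence class of hypotheses has the largest volume. Existing methods optimize an approximation of this volume. We determine, for the Gaussian kernel, which partition the exact volume selects as the sample size $n$ grows. Suppose that the data density is bounded above and below on a convex body. If the kernel width satisfies $\sigma\sqrt{\log n}\to\infty$, for instance if it is fixed, then the best balanced partition converges to a *hyperplane* cut, whatever the shape of the clusters. This hyperplane has the section of least *transfinite diameter*. The threshold is sharp: for a polylogarithmic range of smaller widths, the limit is a surface of least unweighted area. In both cases we find the asymptotics of the log-volume, and the density affects the limit only through the balance constraint. We also give data on which the maximum margin recovers the clusters while the maximum volume does no better than chance.

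## 1 Introduction

The *large volume principle* (Vapnik, 1982; El-Yaniv et al., 2008) ranks labelings by the volume of the hypotheses that produce them. Niu et al. (2011) built a clustering model on it, as a competitor to *maximum margin clustering* (MMC) (Xu et al., 2004). They replaced the volume by a Rayleigh quotient, obtained good experimental results, and conjectured that for large $n$ the volume reflects the structure of the data better than the margin does.

To examine this conjecture, we need to know what the volume itself prefers. We therefore ask: *what does the partition of exactly maximum volume converge to?* We work in the hypothesis space of kernel MMC, the unit ball of the Gaussian kernel, so that the two principles can be compared directly. This space realizes all $2^n$ labelings, and one might expect a curved boundary that follows the valleys of the density.

In fact the boundary becomes flat and ignores the valleys. Most hypotheses in an equivalence class must vanish along the cluster boundary to a precision of about $1/n$. On a hyperplane, this constrains one analytic function of $d-1$ variables. On a boundary that many lines cross twice, it constrains two, which doubles the logarithmic cost. Among hyperplanes, the cost depends on the size of the section at second order, and on the density only beyond that.

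Section 2 expresses the volume as a Gaussian probability, and Section 3 gives the limit theorems. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The Exact Volume

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, where $d\ge2$. Let $K_{ij}=\exp(-|x_i-x_j|^2/2\sigma^2)$, and let $\mathcal F$ be the reproducing kernel Hilbert space of this kernel. For $Q=K^{-1}$, the ellipsoid of soft response vectors is
$$\mathcal H_Q=\{\mathbf h\mid \mathbf h^\top Q\mathbf h\le1\}=\{(\phi(x_1),\dots,\phi(x_n))\mid\|\phi\|_{\mathcal F}\le1\}.$$
The *power* $\mathcal P(\mathbf y)$ of $\mathbf y\in\{-1,+1\}^n$ is the fraction of the volume of $\mathcal H_Q$ on which $\operatorname{sgn}(\mathbf h)=\mathbf y$. Its *cost* is $J(\mathbf y)=-\log\mathcal P(\mathbf y)$, and its *margin* is $\max_{\mathbf h\in\mathcal H_Q}\min_i y_ih_i$.

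Throughout we write
$$m=d-1,\qquad R=1/\sigma,\qquad L=\log n,\qquad w_\alpha=R^{|\alpha|}/\sqrt{\alpha!},$$
where $\alpha$ is a multi-index, and $\|\cdot\|_E$ is the supremum norm on $E$. For independent standard normal $g_\alpha$, the field
$$f(x)=e^{-R^2|x|^2/2}F(x),\qquad F(x)=\sum_{\alpha\in\mathbb N^d}g_\alpha w_\alpha x^\alpha,\tag{1}$$
has the Gaussian kernel as its covariance. Its law is therefore invariant under rigid motions. The uniform distribution on $\mathcal H_Q$ and $N(0,K)$ give equal mass to every cone, so
$$\mathcal P(\mathbf y)=\Pr\big(\operatorname{sgn}f(x_i)=y_i\text{ for all }i\big).$$
The symbol $\Pr$ always refers to $f$, with the samples fixed. "With high probability" (w.h.p.) means with probability tending to one over the samples.

We use three standard facts.

- **Correlation** (Royen, 2014). Symmetric convex events for $f$ satisfy $\Pr(\mathcal A\cap\mathcal B)\ge\Pr(\mathcal A)\Pr(\mathcal B)$.
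- **Shift** (see Li & Shao, 2001). If $\mathcal A$ is symmetric and $\phi\in\mathcal F$, then $\Pr(f-\phi\in\mathcal A)\ge e^{-\|\phi\|_{\mathcal F}^2/2}\Pr(f\in\mathcal A)$.
- **VC bounds** (Haussler & Welzl, 1987; Vapnik, 1998). Take i.i.d. samples and a class of sets of VC dimension $v$. W.h.p. every member containing no sample has probability $O(vL/n)$, and all empirical frequencies are accurate to $O(\sqrt{vL/n})$.

## 3 Large Sample Limits

### 3.1 Basic Formulation

Let $\Omega\subset\mathbb R^d$ be a convex body. The samples are drawn independently from a distribution $\mu$ on $\Omega$ whose density $p$ satisfies $0<\inf_\Omega p\le\sup_\Omega p<\infty$. The width $\sigma=\sigma_n$ is deterministic and bounded, and we choose units so that $\sigma\le1$.

Fix $b\in[0,1)$. A labeling is *balanced* if $|\mathbf y^\top\mathbf 1|\le bn+1$, and a set $S\subset\Omega$ is *balanced* if $|2\mu(S)-1|\le b$. Exact MVC returns any balanced labeling $\hat{\mathbf y}$ of least cost.

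We write $\mathbf y_S$ for the labeling that is positive exactly on $S$, and $d_{\mathcal H}$ for the Hamming distance up to a global sign.

**Definition 1.** The labeling $\hat{\mathbf y}$ *converges to* a family of sets if, for every $\eta>0$, the family has finitely many members $G_j$ such that $\min_j d_{\mathcal H}(\hat{\mathbf y},\mathbf y_{G_j})\le\eta n$ w.h.p.

**Definition 2.** The kernel is *wide* if $\sigma\sqrt L\to\infty$. It is *narrow* if $\sigma\sqrt L\to0$ and $\sigma\ge L^{-\gamma}$ for some fixed $\gamma<(d+1)/2$.

Every fixed width, however small, is wide.

### 3.2 Wide Kernels

Let $N_k=\binom{k+m}{m}$ be the number of monomials of degree at most $k$ in $m$ variables. Their degrees sum to $l_k=mkN_k/d\sim mk^d/d!$.

**Definition 3.** For a convex body $E\subset\mathbb R^m$, let
$$V_k(E)=\max_{v_1,\dots,v_{N_k}\in E}\big|\det(v_j^\alpha)_{j,\,|\alpha|\le k}\big|.$$
The *transfinite diameter* of $E$ is $\tau(E)=\lim_k V_k(E)^{1/l_k}$.

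The limit exists and is positive (Zaharjuta, 1975). It is monotone in $E$, and an affine map with linear part $M$ multiplies it by $|\det M|^{1/m}$. For an interval it equals a quarter of the length.

Let $\tau_*$ be the minimum of $\tau(\Omega\cap H)$ over hyperplanes $H$ that cut $\Omega$ into balanced parts. These hyperplanes form a compact family and meet the interior of $\Omega$, so $\tau_*>0$.

From now on, $k$ is the largest integer with $k\log(k/R^2)\le2L$, and $\lambda=\frac12\log(k/R^2)$. For a wide kernel, $\lambda\to\infty$ and $L=k\lambda+O(\log k)$. Hence $k=o(L)$, while $R^2$ and $\log L$ are $o(k)$. Stirling's formula gives
$$\log(nw_\alpha)=(k-j)\lambda-\tfrac j2\log\tfrac jk+O(j+k),\qquad j=|\alpha|.\tag{2}$$
Consequently
$$A_n:=\sum_{\alpha\in\mathbb N^m,\ |\alpha|\le k}\log(nw_\alpha)\sim\frac{k^mL}{d!},\qquad k^d=o(A_n).$$

**Theorem 1 (Flat Cut Theorem).** *For a wide kernel, $\hat{\mathbf y}$ converges to the family of balanced halfspace cuts whose hyperplane satisfies $\tau(\Omega\cap H)=\tau_*$. Moreover,*
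$$J(\hat{\mathbf y})=A_n+\frac{d-1}{d!}\,k^d\big(\log\tau_*+o_P(1)\big).$$

In the plane, MVC thus cuts along a shortest balanced chord. For a fixed width, the leading term is
$$\frac{2^{d-1}}{d!}\,\frac{(\log n)^d}{(\log\log n)^{d-1}},$$
which depends on none of $\sigma$, $\Omega$ and $p$.

### 3.3 Narrow Kernels

Let $\operatorname{Per}(S)$ be the perimeter of $S$ in the interior of $\Omega$, and let $\operatorname{Per}_*$ be its minimum over balanced sets. With $\omega_m$ the volume of the unit ball in $\mathbb R^m$, put
$$a_n=R^mL^{(d+1)/2},\qquad \kappa_d=\frac1{(2\pi)^m}\int_{\mathbb R^m}\Big(1-\frac{|\xi|^2}4\Big)_+d\xi=\frac{2\omega_m}{(d+1)\pi^m}.$$

**Theorem 2 (Least Area Theorem).** *For a narrow kernel, $\hat{\mathbf y}$ converges to the family of balanced sets of least perimeter. Moreover,*
$$J(\hat{\mathbf y})=\kappa_d\,a_n\big(\operatorname{Per}_*+o_P(1)\big).$$

The boundary can now bend, but its area is not weighted by $p$.

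### 3.4 Pinning and the Two Bounds

Let $B=\lceil L^{d^2}\rceil$. In the respective regimes, $R^2$, $A_n$ and $a_n$ are $o(B)$.

Call the sample *regular* if every set $\{x\in\Omega\mid q(x)<0\}$ that contains no sample, with $q$ a polynomial of degree at most $8B$, has Lebesgue measure at most $L^{C_0}/n$. For a suitable constant $C_0$, the VC bounds show that the sample is regular w.h.p.

We measure a set of parallel lines by its cross-section.

**Lemma 3 (Pinning).** *Let the sample be regular, $n$ large and $J(\mathbf y)\le B$. Then $\mathbf y=\mathbf y_S$ for a set $S=\{q>0\}\cap\Omega$, where $\deg q\le4B$, with the following property.*

*Call a segment in $\Omega$ **mixed** if it meets both $S$ and its complement in length at least $1/L$. In each direction, all lines outside a set of measure at most $1/L$ can be declared **good**, and a point called a **pin** can be chosen on every mixed segment of a good line, so that any $N\le B$ pins $z_1,\dots,z_N$ satisfy*
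$$\mathcal P(\mathbf y)\le2\Pr\Big(\max_j|f(z_j)|\le\delta\Big),\qquad\delta=L^{C_1}/n.\tag{3}$$
*Here $C_1>0$ is a constant.*

To treat both regimes together, we normalize the cost.

- For a wide kernel, let $\bar J=(J-A_n)\,d!/(mk^d)$. Let $\Phi(S)=\log\tau(\Omega\cap H)$ if $S$ is, up to a null set, cut off by a hyperplane $H$. Otherwise let $\Phi(S)=\infty$.
- For a narrow kernel, let $\bar J=J/(\kappa_da_n)$ and $\Phi=\operatorname{Per}$.

Let $\Phi_*$ be the minimum of $\Phi$ over balanced sets.

**Lemma 4.** *Take regular samples with $n\to\infty$, and labelings $\mathbf y_n$ with $\bar J(\mathbf y_n)$ bounded above. Along a subsequence, the sets $S_n$ of Lemma 3 converge in $L^1$ to a set $S$. If $0<|S|<|\Omega|$, then $\lim\bar J(\mathbf y_n)\ge\Phi(S)$ along this subsequence.*

**Lemma 5.** *For every $\eta>0$, w.h.p. $\bar J(\hat{\mathbf y})\le\Phi_*+\eta$.*

*Proof of Theorems 1 and 2.* By Lemma 5 and the VC bounds, there is a sequence $\eta_n\to0$ such that w.h.p. the sample is regular, $\bar J(\hat{\mathbf y})\le\Phi_*+\eta_n$, and the set $S_n$ of Lemma 3 satisfies $|2\mu(S_n)-1|\le b+\eta_n$.

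By Lemma 4, every sequence of such samples has a subsequence along which $S_n$ tends to a balanced set $S$ and
$$\Phi_*\le\Phi(S)\le\lim\bar J(\hat{\mathbf y})\le\Phi_*.$$
Hence, in probability, $\bar J(\hat{\mathbf y})\to\Phi_*$ and the $L^1$ distance from $S_n$ to the minimizers tends to zero.

The minimizers have bounded perimeter, so they have finite $L^1$ nets $\{G_j\}$ of any accuracy. The VC bounds for the sets $\{q>0\}\triangle G_j$ convert $L^1$ closeness into Hamming closeness. □

## 4 Related Works

Previous volume methods (El-Yaniv et al., 2008; Niu et al., 2011, 2013, 2014) use the approximation $\mathbf h^\top Q\mathbf h/\|\mathbf h\|_2^2$, and their guarantees concern that approximation. Karnin et al. (2012) showed that a labeling of margin $\theta$ has power at least $n^{-O(1/\theta^2)}$. This is uninformative here, where balanced margins are about $1/n$. We know of no earlier limit theorem for the partition of maximum volume.

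The known limits of related criteria depend on the density. Ben-David et al. (2009) proved convergence to the lowest-density linear cut for a soft margin rule, and in one dimension for the hard margin. Balanced graph cuts converge to minimizers of a density-weighted perimeter (García Trillos et al., 2016; Müller & Penrose, 2020). We follow the compactness and Γ-convergence scheme of those papers.

Kernel $k$-means becomes linear when the width is large compared with the data (Tang et al., 2015). Theorem 1 is a different effect, since the width may tend to zero. Its cause is analyticity, whose consequences for Gaussian process regression are discussed by Karvonen and Oates (2026).

Our proofs rest on small ball probabilities. For a fixed width, their logarithmic order was found by Aurzada et al. (2008) and Kühn (2011). The order alone cannot compare two cuts, so we need the constant and, for Theorem 1, the next term. Capacity appears in a similar way in the eigenvalue asymptotics of Filonov and Pushnitski (2006). We also borrow the use of a grid in small ball bounds from Lifshits and Tsirelson (1986), the recognition of halfspaces by monotonicity along lines from Cheeger and Kleiner (2010), and a mass correction from Modica (1987).

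## 5 Examples

**Corollary 6.** *Let $\Omega$ be an ellipsoid centered at the origin with a unique longest axis. Let $p(x)=p(-x)$ and $b=0$. For a wide kernel, $\hat{\mathbf y}$ converges to the central cut orthogonal to that axis, whatever $p$ is.*

*Proof.* The balanced hyperplanes are the central ones. Their sections are ellipsoids, so $\tau$ is proportional to the $m$-th root of the area. The smallest central section is orthogonal to the longest axis. □

For instance, two round bumps on a short axis are both cut in half, however deep the valley between them.

Next take the uniform distribution on a disc, with $b>0$. Wide kernels give off-center chords. Narrow kernels give circular arcs orthogonal to the boundary, which solve the relative isoperimetric problem. The threshold $(\log n)^{-1/2}$ in Theorem 1 is therefore sharp.

Finally we compare the volume with the margin. Let $\Omega=[-2,2]\times[-1,1]$, and let the clusters be the bars $\Omega_\pm=\{x\in\Omega\mid\pm x^{(2)}\ge1/2\}$. Each sample is uniform on $\Omega_+\cup\Omega_-$, except that with probability $(\log n)^{-4}$ it is uniform on $\Omega$. The true labels are $y_i^*=\operatorname{sgn}x_i^{(2)}$.

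**Theorem 7.** *In this model let $\sigma=1$ and $b=0$, and let $\tilde{\mathbf y}$ be a balanced labeling of maximum margin. Then, in probability,*
$$d_{\mathcal H}(\tilde{\mathbf y},\mathbf y^*)/n\to0,\qquad d_{\mathcal H}(\hat{\mathbf y},\mathbf y^*)/n\to1/2.$$

## 6 Conclusions

With a Gaussian kernel, the exact volume selects a flat cut of least transfinite diameter, or a cut of least area once the width drops below $(\log n)^{-1/2}$. Neither limit seeks low density. Read as a statement about the exact volume and the exact margin on a common hypothesis space, the conjecture of Niu et al. (2011) is false in general.

These results do not concern their approximate algorithms or their other choices of $Q$, such as the graph Laplacian. They also say little about moderate $n$, since for a fixed width the two terms in Theorem 1 differ only by a factor of order $\log\log n$. The critical width, widths below the narrow range, and nonconvex or unbounded supports remain open.

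## References

Ambrosio, L., Fusco, N., & Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems*. Oxford University Press.

Aurzada, F., Ibragimov, I. A., Lifshits, M. A., & van Zanten, J. H. (2008). Small deviations of smooth stationary Gaussian processes. arXiv:0803.4238.

Ben-David, S., Lu, T., Pál, D., & Sotáková, M. (2009). Learning low-density separators. *AISTATS*.

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7.

Cheeger, J., & Kleiner, B. (2010). Metric differentiation, monotonicity and maps to $L^1$. *Inventiones Mathematicae*, 182.

El-Yaniv, R., Pechyony, D., & Vapnik, V. (2008). Large margin vs. large volume in transductive learning. *Machine Learning*, 72.

Filonov, N., & Pushnitski, A. (2006). Spectral asymptotics of Pauli operators and orthogonal polynomials in complex domains. *Comm. Math. Phys.*, 264.

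García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T., & Bresson, X. (2016). Consistency of Cheeger and ratio graph cuts. *JMLR*, 17.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2.

Karnin, Z., Liberty, E., Lovett, S., Schwartz, R., & Weinstein, O. (2012). On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

Karvonen, T., & Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Kühn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. *Journal of Complexity*, 27.

Li, W. V., & Shao, Q.-M. (2001). Gaussian processes: Inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19.

Lifshits, M. A., & Tsirelson, B. S. (1986). Small deviations of Gaussian fields. *Theory Probab. Appl.*, 31.

Modica, L. (1987). The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.*, 98.

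Müller, T., & Penrose, M. D. (2020). Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.*, 30.

Niu, G., Dai, B., Shang, L., & Sugiyama, M. (2011). Maximum volume clustering. *AISTATS*.

Niu, G., Dai, B., Shang, L., & Sugiyama, M. (2013). Maximum volume clustering: A new discriminative clustering approach. *JMLR*, 14.

Niu, G., Dai, B., du Plessis, M. C., & Sugiyama, M. (2014). Transductive learning with multi-class volume approximation. arXiv:1402.0288.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 48.

Tang, M., Marin, D., Ben Ayed, I., & Boykov, Y. (2015). Kernel cuts: MRF meets kernel & spectral clustering. arXiv:1506.07439.

Vapnik, V. N. (1982). *Estimation of dependences based on empirical data*. Springer.

Vapnik, V. N. (1998). *Statistical learning theory*. Wiley.

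Xu, L., Neufeld, J., Larson, B., & Schuurmans, D. (2004). Maximum margin clustering. *NIPS*.

Zaharjuta, V. P. (1975). Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. *Math. USSR-Sbornik*, 25.

## 7 Appendix

Constants $c,C>0$ never depend on $n$, and $n$ is always large.

### 7.1 Proof of Lemma 3

Let $\Pr_{\mathbf y}$ be the law of $f$ conditioned on producing $\mathbf y$, so that $\Pr_{\mathbf y}\le e^B\Pr$. Let $F_D$ be the part of $F$ of degree at most $D=4B$.

At $x\in\Omega$, the omitted terms contribute variance
$$v=\mathbb P\big(\mathrm{Poisson}(R^2|x|^2)>D\big)\le e^{-D}$$
to $f(x)$. The signs of $f(x)$ and $F_D(x)$ differ with probability $\arcsin(\sqrt v)/\pi\le e^{-2B}$. Under $\Pr_{\mathbf y}$ they therefore differ with probability at most $e^{-B}\le n^{-3}$. In particular, $F_D$ produces $\mathbf y$ with conditional probability at least $1-n^{-2}$. Fix one such realization of $F_D$ and call it $q$.

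Whenever $F_D$ produces $\mathbf y$, the set $\{qF_D<0\}$ contains no sample. By regularity, $u(x)=\Pr_{\mathbf y}(q(x)f(x)<0)$ satisfies
$$\int_\Omega u\le\varepsilon:=2L^{C_0}/n.$$
Declare a line $\ell$ good if $\int_{\ell\cap\Omega}u\le L\varepsilon$. In each direction the other lines have measure at most $1/L$.

Put $s=4BL\varepsilon$. On a mixed segment $q$ has at most $D$ roots. The segment therefore contains an interval of length $2s$ on which $q>0$, and another on which $q<0$. Sliding one to the other, we find an interval of length $2s$ on exactly half of which $q>0$. Its midpoint is the pin.

If $f$ has no zero in this interval, then $qf<0$ on a subset of length $s$. On a good line, this has conditional probability at most $L\varepsilon/s=1/(4B)$. So with conditional probability at least $3/4$, $f$ has a zero within $s$ of each of the $N$ pins.

By Gaussian concentration for suprema, $\Pr(\|\nabla f\|_\Omega>L^C)\le e^{-B}/4$ for large $C$. Hence $\Pr_{\mathbf y}(\max_j|f(z_j)|\le sL^C)\ge1/2$, which gives (3). □

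### 7.2 Proof of Lemma 4

We may assume that $\bar J(\mathbf y_n)$ converges in $[-\infty,\infty)$. A *slab* in the unit direction $e$ is a set $\{x\in\Omega\mid e^\top x\in I\}$, where $I$ is a closed interval. For compact convex $U\subset\Omega$, let $M_n(U,e)$ be the measure of the lines parallel to $e$ that meet $U$ in a mixed segment.

**Step 1: a compactness criterion.** Suppose that there is a constant $C$ such that, for every $e$ and every finite family of disjoint slabs $U_i$ in direction $e$,
$$\limsup_n\sum_iM_n(U_i,e)\le C.\tag{4}$$
We claim that the indicators $s_n=\mathbf 1_{S_n}$ are precompact in $L^1$.

Let $\Omega_h$ be the union of the cubes of the grid $h\mathbb Z^d$ that lie in $\Omega$. Let $\Pi_j$ average over the $j$-th coordinate within each cube. Applying (4) to the odd and the even layers of the grid gives
$$\|s_n-\Pi_js_n\|_{L^1(\Omega_h)}\le2Ch+o(1),$$
because a mixed segment contributes at most $h$ and any other contributes $O(1/L)$.

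The $\Pi_j$ are $L^1$ contractions, so $s_n$ is within $2dCh+o(1)$ of $\Pi_1\cdots\Pi_ds_n$. The latter is constant on each cube, and thus lies in a bounded finite-dimensional set. Since $|\Omega\setminus\Omega_h|=O(h)$, the claim follows.

We also record a consequence of $S_n\to S$ in $L^1$. For a fixed direction, along a subsequence, the convergence holds in $L^1$ on almost every line. On such a line,

(∗) every segment on which $\mathbf 1_S$ is not a.e. constant is eventually mixed.

**Step 2: the cost of crossings for a wide kernel.** The Remez inequality of Brudnyi and Ganzburg (1973) states the following. Let $E\subset\mathbb R^m$ be a convex body, and let $T\subset E$ have measure at least $(1-\theta)|E|$, where $\theta<1$. Then every polynomial $P$ of degree at most $k$ satisfies
$$\|P\|_E\le e^{kc(\theta)}\|P\|_T,\qquad c(\theta)=\operatorname{arcosh}\frac{1+\theta^{1/m}}{1-\theta^{1/m}}.$$
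Apply it to the determinant of Definition 3, one point at a time. With $N=N_k$, we obtain $v_1,\dots,v_N\in T$ such that
$$|\det(v_j^\alpha)|\ge\tfrac12e^{-kNc(\theta)}V_k(E).$$

Now fix $r\in\{1,2\}$ disjoint slabs in a direction $e$, and a convex body $E\subset e^\perp$. Suppose that the lines through such a set $T$ are good, and are mixed in all $r$ slabs. We claim that
$$J(\mathbf y_n)\ge r\big[A_n+\log V_k(E)-c(\theta)kN\big]-o(k^d).\tag{5}$$

Rotate so that $e$ is the last axis, and let $(v_j,t_{ji})$, $1\le i\le r$, be the pins. The event in (3) forces $|F|\le\delta e^{O(R^2)}=e^{o(k)}/n$ at these $rN$ points. Condition on all coefficients in (1) except $g_{(\alpha,a)}$ with $\alpha\in\mathbb N^m$, $|\alpha|\le k$ and $0\le a<r$. The values of $F$ at the pins are an affine function of these $rN$ coefficients, with matrix $\big(w_\alpha v_j^\alpha(Rt_{ji})^a\big)$.

This matrix is the product of a block diagonal matrix, with blocks $((Rt_{ji})^a)_{i,a}$, and $(w_\alpha v_j^\alpha)\otimes I_r$. Disjoint slabs are a fixed distance apart, so the absolute determinant is at least
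$$c^N\Big(|\det(v_j^\alpha)|\prod_{|\alpha|\le k}w_\alpha\Big)^r.$$
The Gaussian density is at most one. The event therefore has probability at most $(e^{o(k)}/n)^{rN}$ divided by this determinant, which proves (5).

**Step 3: flatness.** Fix two disjoint slabs in direction $e$. The measure of the lines that are mixed in both must tend to zero. Otherwise (5), with $r=2$ and $E$ the projection of $\Omega$, gives $J\ge2A_n-O(k^d)$ infinitely often. This contradicts $J\le A_n+O(k^d)$.

It follows that (4) holds, with $C$ the largest area of a projection of $\Omega$. Pass to a subsequence with $S_n\to S$, and assume $0<|S|<|\Omega|$. Apply (∗) to all pairs of disjoint slabs with rational endpoints. We find that, in every direction, $\mathbf 1_S$ agrees a.e. with a monotone function on almost every line.

Let $x,x'$ be interior points of $\Omega$, and let $z$ lie between them. Monotonicity in the direction $x'-x$ gives
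$$|\mathbb B(z,\rho)\setminus S|\le|\mathbb B(x,\rho)\setminus S|+|\mathbb B(x',\rho)\setminus S|$$
for balls of small radius $\rho$. Hence the density points of $S$ in the interior of $\Omega$ form a convex set. The same holds for the complement of $S$. These two convex sets are nonempty, are disjoint, and cover almost all of $\Omega$. A hyperplane $H$ separating them therefore cuts off $S$.

Finally let $e$ be normal to $H$, and let $E=\Omega\cap H$. All lines through $E$ parallel to $e$, apart from a set of measure $o(1)$, are good and mixed in $\Omega$. So (5) holds with $r=1$ and any fixed $\theta>0$. Letting $\theta\to0$ gives $\lim\bar J(\mathbf y_n)\ge\log\tau(E)$. This settles the wide case.

**Step 4: the cost of crossings for a narrow kernel.** Fix finitely many disjoint compact convex sets $U_i\subset\Omega$ and directions $e_i$. We claim that
$$\bar J(\mathbf y_n)\ge\sum_iM_n(U_i,e_i)-o(1).\tag{6}$$

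Let $h=1/(R\sqrt L)$. By averaging, some translate of $h\mathbb Z^m$ in $e_i^\perp$ carries $n_i\ge h^{-m}(M_n(U_i,e_i)-1/L)$ good lines that are mixed in $U_i$. Take the pin in $U_i$ on each. The total number is $N=O(h^{-m})=O(a_n/L)$. If $\Gamma$ is the covariance matrix of $f$ at these pins, then
$$\Pr\big(\max_j|f(z_j)|\le\delta\big)\le e^{N/2}\,\mathbb E\,e^{-\sum_jf(z_j)^2/2\delta^2}=e^{N/2}\det(I+\Gamma/\delta^2)^{-1/2}.$$

Let $\Gamma_i$ be the diagonal block belonging to $U_i$. The rest of $\Gamma$ has norm at most $Ne^{-cR^2}\le\delta^2/2$, because $L=o(R^2)$. Thus $I+\Gamma/\delta^2\succeq\frac12\bigoplus_i(I+\Gamma_i/\delta^2)$, and (3) gives
$$J(\mathbf y_n)\ge\tfrac12\sum_i\log\det(I+\Gamma_i/\delta^2)-o(a_n).$$

Write the pins in $U_i$ as $(v_j,t_j)$, with $v_j\in e_i^\perp$. Let $\Gamma_i'$ be the kernel matrix of the $v_j$. Then $\Gamma_i=\mathbb E[D_\zeta\Gamma_i'D_\zeta^*]$, where $D_\zeta=\operatorname{diag}(e^{\mathrm i\zeta t_j})$ and $\zeta\sim N(0,R^2)$. By concavity of $\log\det$, replacing $\Gamma_i$ by $\Gamma'_i$ can only lower the bound.

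The matrix $\Gamma_i'$ is a principal submatrix of a convolution operator on $\ell^2(h\mathbb Z^m)$. By Poisson summation and $hR\le1$, its symbol on $[-\pi/h,\pi/h]^m$ is at least $e^{-|\xi|^2/2R^2}$.

For a bounded operator $\mathcal T\succeq I$, the log-determinant of a principal submatrix is at least the sum of the corresponding diagonal entries of $\log\mathcal T$. This is Jensen's inequality, applied to each eigenvector of the submatrix. The frequency cube contains the ball of radius $2R\sqrt L$, so
$$\tfrac12\log\det(I+\Gamma_i'/\delta^2)\ge n_i\Big(\frac h{2\pi}\Big)^m\int\Big(\log\frac1\delta-\frac{|\xi|^2}{4R^2}\Big)_+d\xi=(1-o(1))\,n_ih^m\kappa_da_n.$$
This proves (6).

**Step 5: the perimeter.** Inequality (6) implies (4), so $S_n\to S$ along a subsequence. Put $\Lambda=\lim\bar J(\mathbf y_n)$. Let $M(U,e)$ be the measure of the lines parallel to $e$ on which $\mathbf 1_S$ is not a.e. constant in $U$. By (∗) and Fatou's lemma, $\sum_iM(U_i,e_i)\le\Lambda$.

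Apply this bound after cutting each $U_i$ into layers orthogonal to $e_i$, with period $\rho$, thickness $(1-\eta)\rho$ and a uniformly random offset. On a line, each essential jump of $\mathbf 1_S$ falls inside a layer with probability $1-\eta$. Any finitely many distinct jumps lie in distinct layers once $\rho$ is small. Let $\rho\to0$ and then $\eta\to0$. Fatou's lemma and the slicing formula for directional variation (Ambrosio et al., 2000, Section 3.11) give
$$\sum_i|D_{e_i}\mathbf 1_S|(\operatorname{int}U_i)\le\Lambda.$$

Taking the single set $\Omega$ and each coordinate direction in turn shows that $S$ has finite perimeter. By the Besicovitch covering and differentiation theorems, the supremum of the left side over disjoint closed balls and directions is $\operatorname{Per}(S)$. □

### 7.3 Proof of Lemma 5

Put $\delta_0=1/(nL)$ and $\Psi(Z)=-\log\Pr(\|f\|_Z\le\delta_0)$.

A *test pair* consists of a convex body $\Omega'$ containing $\Omega$ in its interior and a polynomial $q$, both independent of $n$. Write $Z_t=\{x\in\Omega'\mid q(x)=t\}$. We require that $\{q>0\}\cap\Omega$ is balanced and that $\nabla q\ne0$ on $Z_0$.

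**Step 1: reduction to a small ball.** For each test pair, we show that there is $t=o_P(1)$ such that w.h.p.
$$J(\hat{\mathbf y})\le\Psi(Z_t)+O\big(R^d\log^{d+1}(2R)\big).\tag{7}$$
The error term is $o(k^d)$ for a wide kernel and $o(a_n)$ for a narrow one.

The distribution function $G$ of $q(x_1)$ is continuous. Near zero it is Lipschitz and strictly increasing. Let $j$ be the integer nearest to $nG(0)$, and let $t$ be the midpoint of the $j$-th and $(j+1)$-th smallest values $q(x_i)$. Then $t=o_P(1)$, and $y_i=\operatorname{sgn}(q(x_i)-t)$ is balanced. After applying $G$, the gap between these two values has the $\mathrm{Beta}(1,n)$ law. Hence w.h.p. $|q(x_i)-t|\ge\delta_0$ for all $i$.

For small $t$ we have $\operatorname{dist}(x,Z_t)\le C|q(x)-t|$ on $\Omega$. On the symmetric event
$$\mathcal A=\{\|f\|_{Z_t}\le\delta_0,\ \|\nabla f\|_{\Omega'}\le1\},$$
it follows that $|f(x_i)|\le(C+1)|q(x_i)-t|$. Let $\phi=C'(q-t)e^{-|x|^2/2}$, with $C'$ large. Then every function in $\phi+\mathcal A$ produces $\mathbf y$. Since $R\ge1$,
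$$\|\phi\|_{\mathcal F}^2=cR^d\int|\hat\phi(\xi)|^2e^{|\xi|^2/2R^2}d\xi=O(R^d).$$

By the shift and correlation inequalities, it remains to bound $\Pr(\|\nabla f\|_{\Omega'}\le1)$ from below. Cover $\Omega'$ by $O(R^d)$ balls of radius $1/R$. On such a ball centered at the origin,
$$|\nabla f|\le R\sum_\alpha(1+|\alpha|)|g_\alpha|/\sqrt{\alpha!}.$$
The terms with $|\alpha|>C\log(2R)$ sum to at most $1/2$ with probability at least $1/2$. The other terms do so if their coefficients satisfy $|g_\alpha|\le c/R$. Each ball thus costs $O(\log^{d+1}(2R))$. Stationarity and the correlation inequality give (7).

**Step 2: wide kernels.** For a fixed convex body $E$ in a hyperplane, we show that
$$\Psi(E)\le A_n+\log V_k(E)+o(k^d).\tag{8}$$
We may use (1) in $m$ variables, and it suffices to make $\|F\|_E\le\delta_0$. Let $\epsilon=\lambda^{-2/3}$, so that $\epsilon\lambda\to\infty$ and $\epsilon^2\lambda\to0$. Let $k'=\lfloor(1-\epsilon)k\rfloor$. We split $F$ into three independent parts and make each at most $\delta_0/3$.

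*Degrees above $(1+\epsilon)k$.* By (2), the expected supremum of this part is at most $n^{-1}\sum_{j>k}e^{-\epsilon\lambda j/2+O(j)}\le e^{-k}/n$. It is small enough with probability at least $1/2$.

*Degrees in $(k',(1+\epsilon)k]$.* By (2), it suffices that $|g_\alpha|\le e^{-2\epsilon\lambda k}$ for these $O(\epsilon k^m)$ coefficients. This costs $O(\epsilon^2\lambda k^d)=o(k^d)$.

*Degrees at most $k'$.* Call this part $P$. Let $N=N_{k'}$, and let $v_1,\dots,v_N$ attain $V_{k'}(E)$. By maximality, their Lagrange polynomials are bounded by one on $E$. So it suffices that $|P(v_j)|\le\delta_0/(3N)$ for all $j$. The coefficient vectors $(g_\alpha)$ with this property form a set of volume
$$\frac{(2\delta_0/3N)^N}{V_{k'}(E)\prod_{|\alpha|\le k'}w_\alpha}.$$
Since $E$ contains a cube, the coefficients of $P$ are at most $C^k\|P\|_E$. On this set, (2) therefore gives $|g_\alpha|\le C^k/(nw_\alpha)\le e^{O(k)-\epsilon\lambda k}\le1$. The Gaussian density there is at least $c^N$, and the cost is at most
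$$\sum_{|\alpha|\le k'}\log(nw_\alpha)+\log V_{k'}(E)+O(N\log L).$$
By (2) and Definition 3, replacing $k'$ by $k$ changes this by $o(k^d)$. This proves (8).

Now let $q$ be an affine function defining an optimal hyperplane $H$, and fix $\eta>0$. If $\Omega'$ is close enough to $\Omega$ and $t$ is small, then $Z_t$ lies in a translate of $(1+\eta)(\Omega\cap H)$. The wide case follows from (7) and (8).

**Step 3: narrow kernels.** For a test pair and $t\to0$, we show that
$$\Psi(Z_t)\le\kappa_da_n\big(\operatorname{area}(Z_0)+o(1)\big).\tag{9}$$

Fix $\eta>0$. Cover $Z_0$ by finitely many small graphs over open $m$-dimensional cubes $W_0$, each in a nearly tangent orthonormal frame, with $\sum|W_0|\le\operatorname{area}(Z_0)+\eta$. Let $W$ be the concentric cube $(1+\eta)W_0$. By the holomorphic implicit function theorem, we can arrange the following for all small $t$. The equation $q(v,\psi_t(v))=t$ has a solution $\psi_t$ that is real on $W$ and holomorphic, with $|\nabla\psi_t|\le\eta$, on a fixed complex neighborhood of $\overline W$. The graphs of the $\psi_t$ over the cubes $W_0$ cover $Z_t$. By the correlation inequality, we may treat each graph separately.

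Let $\chi$ be the indicator of $W_0$ convolved with a Gaussian density of standard deviation $1/(\eta R)$. Then $\chi\ge2^{-m-1}$ on $W_0$ and $\chi\le e^{-cR^2}$ on $\partial W$. Also $|\chi(v+\mathrm iu)|\le\chi(v)e^{\eta^2R^2|u|^2/2}$.

Put $Y(v)=\chi(v)f(v,\psi_t(v))$ and $\beta=1+2\eta^2$. Equation (1) gives $\mathbb E|f(x+\mathrm ix')|^2=e^{2R^2|x'|^2}$. Writing $\|\cdot\|_2$ for the norm in $L^2(\Pr)$, we obtain
$$\|Y(v+\mathrm iu)\|_2\le\chi(v)e^{\beta R^2|u|^2}$$
for $v\in\overline W$ and small $u$.

Consider the Fourier coefficients $c_\xi=|W|^{-1}\int_WY(v)e^{-\mathrm i\xi^\top v}dv$. Let $\Xi^2=4\beta R^2(2m+3)L$ and $\rho=\min(|\xi|,\Xi)$. Move the domain of integration by $-\mathrm is\xi/|\xi|$, with $s$ increasing from $0$ to $\rho/(2\beta R^2)=o(1)$. By the divergence theorem, the derivative in $s$ is an integral over $\partial W$. Its norm is $O(e^{-cR^2})$, since $\beta R^2s^2-s|\xi|\le0$ throughout. As $L=o(R^2)$, we conclude that
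$$\|c_\xi\|_2\le2e^{-\rho^2/4\beta R^2}.\tag{10}$$
This also holds trivially for $\xi=0$.

We approximate $Y$ by its Fejér mean of order $n^2$, which involves $O(n^{2m})$ frequencies. Impose three symmetric convex conditions:

1. The supremum and the Lipschitz constant of $Y$ on $W$ are at most $\sqrt n$.
2. The sum of $|c_\xi|$ over the frequencies of this mean with $|\xi|>\Xi$ is at most $n^{-2}$.
3. For $|\xi|\le\Xi$, the real and imaginary parts of $c_\xi$ have absolute value at most $L^{-C}/n$.

Under the first condition, the Fejér mean is within $O(n^{-3/2}L)$ of $Y$ on $W_0$. The third involves $O(a_n/L)=L^{O(1)}$ frequencies. For large $C$, the three conditions therefore force $|f|\le\delta_0$ on the graph over $W_0$.

The first two conditions each have probability at least $1/2$, by Markov's inequality and (10). Since $c_{-\xi}=\overline{c_\xi}$, the third constrains one real Gaussian variable per frequency. By (10) and the correlation inequality, the total cost is at most
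$$\sum_{|\xi|\le\Xi}\Big[\Big(L-\frac{|\xi|^2}{4\beta R^2}\Big)_++O(\log L)\Big]=(1+o(1))\,|W|\beta^{m/2}\kappa_da_n.$$
Summing over the graphs and letting $\eta\to0$ proves (9).

**Step 4: a nearly optimal test pair.** Let $S$ be a balanced set of least perimeter. Choose interior density points $x_+$ of $S$ and $x_-$ of its complement. Add the ball $\mathbb B(x_+,r)$ to $S$ and remove $\mathbb B(x_-,r)$. As $r\to0$, this adds $O(r^m)$ to the perimeter and changes the mass by $o(r^d)$.

Dilate very slightly about an interior point, so that the partition is defined near a convex body $\Omega'$ containing $\Omega$ in its interior. Mollify its indicator, and choose a regular level by the coarea formula and Sard's theorem. This gives a smooth boundary that misses $\mathbb B(x_\pm,r/2)$ and has area at most $\operatorname{Per}_*+O(r^m)$ near $\Omega'$. The set it bounds has mass $\mu(S)+o(r^d)$. Removing a ball of radius $o(r)$ at $x_+$, or adding one at $x_-$, restores the mass exactly.

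Write the resulting set as $\{u>0\}$, where $u$ is smooth and zero is a regular value. Approximate $u$ in $C^1$ by a polynomial, and subtract a constant to restore the mass again. This constant tends to zero with the approximation error, because $t\mapsto\mu\{u>t\}$ is strictly decreasing near zero.

We thus obtain test pairs with $\operatorname{area}(Z_0)\le\operatorname{Per}_*+\eta$ for every $\eta>0$. The narrow case follows from (7) and (9). □

### 7.4 Proof of Theorem 7

**The volume.** The density is at least $L^{-4}/8$, so the sample is still regular w.h.p., with a larger $C_0$. Lemmas 3 and 4 use nothing else about the distribution.

For $q(x)=x^{(1)}$, the variable $q(x_1)$ is uniform on $[-2,2]$. Steps 1 and 2 of Section 7.3 therefore apply to the central vertical chord, which has length $2$. The proof of Theorem 1 then shows that every limit set is cut off by a chord of length at most $2$ that bisects the area of $\Omega_+\cup\Omega_-$.

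If a bisecting line misses the origin, then by symmetry the strip between it and its reflection through the origin contains no area of the bars. The line then separates the bars, and its chord has length at least $4$. A chord through the origin has length greater than $2$ unless it is vertical. So $\hat{\mathbf y}$ converges to the vertical cut, which halves both bars.

**The margin.** On $(-1/2,1/2)$, the second coordinate has density $L^{-4}/2$. W.h.p. its two middle order statistics lie in this interval and are at least $L^{7/2}/n$ apart. Let $t$ be their midpoint. The function $(x^{(2)}-t)e^{-|x|^2/2}$ has norm $\sqrt{1+t^2}$, so the optimal balanced margin is at least $\rho=cL^{7/2}/n$.

Let $\phi$, with $\|\phi\|_{\mathcal F}\le1$, attain the margin of $\tilde{\mathbf y}$. It is 1-Lipschitz, and it has a holomorphic extension that is bounded on each fixed polydisc by a constant independent of $\phi$. Hence it is within $n^{-2}$ on $\Omega$ of a polynomial $P$ of degree $O(L)$.

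The set $\{|P|<3\rho/4\}$ contains no sample and belongs to a class of VC dimension $O(L^2)$. W.h.p. its probability is $O(L^3/n)=o(\rho)$. So $\{|\phi|<\rho/2\}$ meets the bars in area $o(\rho)$.

The function $u=\max(-1,\min(1,2\phi/\rho))$ therefore satisfies $\int_{\Omega_\pm}|\nabla u|=o(1)$. By the Poincaré inequality, it is within $o(1)$ of a constant in $L^1$ on each bar. On the bars it also equals $\operatorname{sgn}P$ outside a set of area $o(1)$. Since $\tilde y_i=\operatorname{sgn}P(x_i)$, the VC bounds show that $\tilde{\mathbf y}$ is constant on each bar apart from $o(n)$ samples. Balance forces the two constants to be opposite, and only $o(n)$ samples lie outside the bars. □
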